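# Almost complementary solutions for multiplicative transformations in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiplicative transformations; Complementarity; Inertia; Isotropic subspaces

**Abstract.** For a nonsingular real matrix $A$, we ask how small the rank of $XY$ can be made when $X$ and $Y=AXA^T+Q$ are positive semidefinite. We prove that rank at most $k$ can be reached for every symmetric $Q$, with $\|X\|=O(\|Q\|)$, if and only if $\omega A+\bar\omega A^T$ has at most $k$ nonpositive eigenvalues for some complex $\omega$ of modulus one. The norm bound can be omitted if $k\le2$, or if $A^{-T}A$ has no Jordan block of odd order at least three at a nonreal eigenvalue of modulus one. For every $k\ge3$, there is a matrix for which it cannot be omitted.

## 1. Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$. A matrix $A\in\mathbb R^{n\times n}$ defines the multiplicative transformation $M_A(X):=AXA^T$ on $\mathcal S^n$. For $Q\in\mathcal S^n$, we call $X$ *feasible* for the semidefinite linear complementarity problem SDLCP$(M_A,Q)$ if
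$$X\succeq0\quad\text{and}\quad Y:=AXA^T+Q\succeq0 .$$
A feasible $X$ with $XY=0$ is a *solution* [7]. If a solution exists for every $Q$, then $M_A$ has the *Q-property*.

Balaji [1] proved that $M_A$ has the Q-property exactly when $A+A^T$ is definite. The symmetric and normal cases had been settled in [13] and [2]. Related results on symmetric cones are in [8], and Sivakumar [14] recently decided when feasibility implies solvability for $A$ of rank one. These papers concern exact complementarity.

Suppose that $A+A^T$ is not definite. *How much of complementarity must be given up?* The rank of $XY$ is the semidefinite counterpart of the number of indices with $x_iy_i\ne0$ in an ordinary complementarity problem. We therefore look for the least $k$ such that every SDLCP$(M_A,Q)$ has a feasible point with $\operatorname{rank}(XY)\le k$. To our knowledge, this question has not been considered. Feasibility for $Q=-I$ forces $A$ to be nonsingular, so we assume this.

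**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular and $0\le k<n$. The following statements are equivalent.*

1. *For some $\omega\in\mathbb C$ with $|\omega|=1$, the matrix $\omega A+\bar\omega A^T$ has at most $k$ nonpositive eigenvalues.*
2. *Every solution of* SDLCP$(M_A,0)$ *has rank at most $k$.*
3. *There is a constant $c$ such that every* SDLCP$(M_A,Q)$ *has a feasible $X$ with $\operatorname{rank}(XY)\le k$ and $\|X\|\le c\|Q\|$.*

**Theorem 2.** *Let $A$ and $k$ be as in Theorem 1. Assume that $k\le2$, or that $A^{-T}A$ has no Jordan block of odd order at least three at a nonreal eigenvalue of modulus one. Then statements 1–3 are also equivalent to each of the following.*

4. *Every* SDLCP$(M_A,Q)$ *has a feasible $X$ with $\operatorname{rank}(XY)\le k$.*
5. *For every $Q\in\mathcal S^n$ there is $R\in\mathcal S^n$ of rank at most $k$ such that* SDLCP$(M_A,Q+R)$ *has a solution.*

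The case $k=0$ is Balaji's characterization. The condition on $A^{-T}A$ holds for all nonsingular normal matrices and for an open dense set of matrices. Some condition is necessary as soon as $k\ge3$.

**Theorem 3.** *For every $k\ge3$ there is a nonsingular integer matrix of order $2k+2$ that satisfies statements 4 and 5, but not statements 1–3.*

The equivalence of statements 1 and 2 is the real version of a theorem of Li and Sze [11, Theorem 3.1]. We claim no novelty for its method and prove it in the Appendix. The main work lies in constructing matrices $Q$ that force a large rank, and in showing that for the matrices of Theorem 3 no such $Q$ exists.

## 2. Preliminaries

Throughout, $A$ is real and nonsingular. We use the following notation.

- $\|\cdot\|$ is the spectral norm, and $\operatorname{ran}$ denotes the range.
- $C_A:=A^{-T}A$ is the *cosquare* of $A$. It satisfies $C_A^TAC_A=A$.
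- For $|\omega|=1$, $A_\omega:=\omega A+\bar\omega A^T$, and $\nu(A,\omega)$ is its number of nonpositive eigenvalues. The matrix $A_\omega$ is singular for only finitely many $\omega$.
- $J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and $J_m(\mu)$ is the upper triangular Jordan block of order $m$.
- $\Theta_m$ is the symmetric antidiagonal matrix of order $m$ whose one or two central entries are $1$ and whose entries alternate in sign from the centre outwards. With $N=J_m(0)$, the matrix $N^T\Theta_m+\Theta_mN$ is zero for odd $m$ and is $2e_{m/2+1}e_{m/2+1}^T$ for even $m$.
- For odd $m$, $\Delta_m:=\Theta_m(I+N)$. Its symmetric part $\Theta_m$ has signature $1$, and its cosquare is $(I-N)^{-1}(I+N)$.

**Definition 1.**

- A subspace $\mathcal W\subseteq\mathbb R^n$ is *isotropic* if $x^TAy=0$ for all $x,y\in\mathcal W$. The largest dimension of such a subspace is $w(A)$.
- A *splitting* of $Q$ is a pair $(X,Y)$ with $X\succeq0$, $Y\succeq0$ and $Y-X=Q$. We put
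$$d(A):=\max_{Q\in\mathcal S^n}\ \min\{\operatorname{rank}(XAY):(X,Y)\text{ is a splitting of }Q\}.$$
- A *compression* of $A$ is a matrix $P^TAP$, where $P$ has full column rank.
- For $B,D\in\mathbb R^{r\times r}$ with $B$ nonsingular, $\mathrm{Form}(B,D):=\begin{bmatrix}0&B\\I&D\end{bmatrix}$.
- An *obstruction of rank $r$* for $A$ is a nonsingular $Q\in\mathcal S^n$ such that $R:=A-Q^{-1}$ satisfies
$$\operatorname{rank}R=r,\qquad R^TQR\preceq0,\qquad RQR^T\succeq0 .$$
- A matrix of order $2r$ is *tight* if it has an isotropic subspace of dimension $r$ and an obstruction of rank $r$.

Obstructions are carried along by congruences and direct sums, so these operations preserve tightness. If $\mathcal W$ is isotropic of dimension $n/2$, then $A\mathcal W=A^T\mathcal W=\mathcal W^\perp$. In that case $\mathcal W$ is invariant under $C_A$, and every nonsingular $A_\omega$ has signature zero.

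## 3. Results

We first show that $d(A)\le w(A)$. For the lower bounds, we compress $A$ to a matrix $\mathrm{Form}(B,D)$ and obtain $Q$ from a Stein inequality for $B$. An approximate solution of this inequality gives Theorem 1, and an exact solution gives Theorem 2. The proof of Theorem 3 comes last.

**Lemma 1.** *Statement 2 holds if and only if $w(A)\le k$. Each of statements 4 and 5 holds if and only if $d(A)\le k$.*

**Proof.** A matrix $X\succeq0$ solves SDLCP$(M_A,0)$ exactly when $XAX=0$, that is, when its range is isotropic. Next, $X$ is feasible for SDLCP$(M_A,AQA^T)$ exactly when $(X,X+Q)$ is a splitting of $Q$. The complementarity product is then $XA(X+Q)A^T$. It remains to compare statements 4 and 5.

Let $X$ be feasible for SDLCP$(M_A,Q)$ with $\operatorname{rank}(XY)\le k$. We can write $X=V_1V_1^T+V_2V_2^T$, where $YV_2=0$ and $V_1$ has at most $k$ columns. Then $V_2V_2^T$ solves SDLCP$(M_A,Q+AV_1V_1^TA^T)$.

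Conversely, let $X_0$ solve SDLCP$(M_A,Q+R)$, and put $Y_0=AX_0A^T+Q+R$. Let $R=R_+-R_-$ be the decomposition into positive and negative parts. Then $X=X_0+A^{-1}R_+A^{-T}$ is feasible for $Q$, with $Y=Y_0+R_-$. The product $XY=X_0R_-+A^{-1}R_+A^{-T}Y$ has rank at most $\operatorname{rank}R$. □

The next proof uses the standard truncation of a complementarity problem to a compact set [6,12].

**Lemma 2.** *If $w(A)\le k<n$, then statement 3 holds. In particular, $d(A)\le w(A)$.*

**Proof.** Let $\gamma$ be the minimum of $\operatorname{tr}(\Pi A\Pi A^T)$ over orthogonal projections $\Pi$ of rank greater than $k$. This trace is the squared Frobenius norm of $\Pi A\Pi$, so $\gamma>0$. Fix $c>n/\gamma$. By homogeneity, assume $\|Q\|=1$.

A continuous variational inequality on a compact convex set has a solution [6]. Hence there is $X$ with $0\preceq X\preceq cI$ that minimizes $X'\mapsto\operatorname{tr}(X'F)$ over this set, where $F=AXA^T+Q$. The minimum is $-c\operatorname{tr}F_-$. Therefore
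$$XF_+=0\quad\text{and}\quad(cI-X)F_-=0 .$$
If $\Pi$ projects onto $\operatorname{ran}F_-$, then $X\succeq c\Pi$, and
$$c^2\operatorname{tr}(\Pi A\Pi A^T)+c\operatorname{tr}F_-\le\operatorname{tr}(XAXA^T)+c\operatorname{tr}F_-=-\operatorname{tr}(XQ)\le nc .$$
Thus $\operatorname{rank}F_-\le k$ and $\operatorname{tr}F_-\le n$.

Put $X_1=X+A^{-1}F_-A^{-T}$. Then $AX_1A^T+Q=F_+$, the product $X_1F_+=A^{-1}F_-A^{-T}F_+$ has rank at most $k$, and $\|X_1\|\le c+n\|A^{-1}\|^2$. □

The following lemma extends the reduction to corner matrices in [1].

**Lemma 3.** *Let $A'=P^TAP$ be a compression, let $Q$ be nonsingular and symmetric, and let $(X,Y)$ be a splitting of $PQP^T$. Then $Q$ has a splitting $(X_0,Y_0)$ such that*
$$X_0Q^{-1}Y_0=0,\qquad PY_0P^T\preceq Y,\qquad\operatorname{rank}(X_0A'Y_0)\le\operatorname{rank}(XAY).$$

**Proof.** Among the splittings $(X_1,Y_1)$ of $PQP^T$ with $X_1\preceq X$, choose one with least $\operatorname{tr}X_1$. The ranges of $X_1$ and $Y_1$ meet only in zero. Otherwise, a small multiple of some $vv^T$ could be subtracted from both.

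If $P^Tx=0$, then $X_1x=Y_1x$, so both vanish. Hence $X_1=PX_0P^T$ and $Y_1=PY_0P^T$ for a splitting $(X_0,Y_0)$ of $Q$, whose ranges again meet only in zero. From $Y_0=(Y_0-X_0)Q^{-1}Y_0$ we get
$$X_0Q^{-1}Y_0=Y_0Q^{-1}Y_0-Y_0 .$$
The columns of this matrix lie in both ranges, so it is zero. The rank inequality follows from $\operatorname{ran}X_1\subseteq\operatorname{ran}X$ and $\operatorname{ran}Y_1\subseteq\operatorname{ran}Y$. □

**Lemma 4.** *If a compression of $A$ has an obstruction of rank $r$, then $d(A)\ge r$.*

**Proof.** Let $Q$ be an obstruction for $A'=P^TAP$, and put $R=A'-Q^{-1}$. Take any splitting of $PQP^T$ and apply Lemma 3. Then $X_0A'Y_0=X_0RY_0$.

If $\xi\in\operatorname{ran}R$ and $X_0\xi=0$, then $\xi^TY_0\xi=\xi^TQ\xi\le0$. Hence $Y_0\xi=0$, so $Q\xi=0$ and $\xi=0$. Thus $X_0$ is injective on $\operatorname{ran}R$. In the same way, $Y_0$ is injective on $\operatorname{ran}R^T$. Therefore $X_0RY_0$ has rank $r$. □

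**Lemma 5.** *Let $\mathcal W$ be isotropic of dimension $r\ge1$. Then $A$ has a compression $\mathrm{Form}(B,D)$ of order $2r$ such that each eigenvalue of $B$ is either $2$ or an eigenvalue of $C_A^{-1}$ with an eigenvector in the complexification $\mathcal W_{\mathbb C}$. If $n=2r$, then $B^T$ represents $C_A^{-1}$ on $\mathcal W$.*

**Proof.** Let the columns of $W$ be a basis of $\mathcal W$. Choose $W_0$ with $W_0^TAW=I$, and let the columns of $W_1$ be a basis of $(A\mathcal W)^\perp$. For $P=[\,W,\ W_0+W_1L^T\,]$, the matrix $P^TAP$ has the required block pattern, with
$$B^T=F+LF_1,\qquad F=W_0^TA^TW,\qquad F_1=W_1^TA^TW .$$
By the pole assignment theorem [16], we can choose $L$ so that every eigenvalue $\mu\ne2$ of $F+LF_1$ is unobservable. This means that $Fx=\mu x$ and $F_1x=0$ for some $x\ne0$.

In that case $A^TWx=AWy$ for some $y$, and multiplication by $W_0^T$ gives $y=\mu x$. Thus $C_A^{-1}Wx=\mu Wx$. In particular $B$ is nonsingular, so $P$ has full column rank. If $n=2r$, then $F_1=0$ and $A^TW=AWB^T$. □

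**Lemma 6.** *Let $B\in\mathbb R^{r\times r}$ and $G\in\mathcal S^r$, and put $\Lambda(Z):=Z-B^TZB$ for $Z\in\mathcal S^r$.*

(i) *If $x^*Gx<0$ for every eigenvector $x\in\mathbb C^r$ of $B$ with an eigenvalue of modulus one, then $\Lambda(Z)+G\prec0$ for some $Z$.*

(ii) *There is a nonsingular $Z_0$ with $\Lambda(Z_0)\preceq0$.*

(iii) *If $B$ is similar to $J_r(1)$, then $\Lambda(Z)+G$ is positive or negative semidefinite for some $Z$.*

**Proof.** Part (i) is a standard theorem of the alternative. If no such $Z$ exists, separation gives a nonzero $P\succeq0$ with $BPB^T=P$ and $\operatorname{tr}(PG)\ge0$. Write $P=VV^T$ with $V$ of full column rank. Then $BV=VO$ for an orthogonal $O$. Diagonalizing $O$ expresses $P$ as a sum of matrices $xx^*$, with each $x$ as in (i). This gives $\operatorname{tr}(PG)<0$, a contradiction.

For (ii), it suffices to treat one real Jordan block. If its eigenvalues are off the unit circle, apply (i) with $G=0$ and perturb $Z$ to be nonsingular. Otherwise the block is similar to $e^N\otimes O$, where $N=J_m(0)$ and $O$ is $\pm1$ or a plane rotation. Then $Z_0=\Theta_m\otimes I$ works, because
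$$e^{N^T}\Theta_me^N-\Theta_m=\int_0^1e^{sN^T}(N^T\Theta_m+\Theta_mN)e^{sN}\,ds\succeq0 .$$

For (iii), take $B=I+N$ with $N=J_r(0)$. If $g_{11}\ne0$, apply (i) to $G$ or $-G$. Suppose $g_{11}=0$. The vector $\Lambda(Z)e_1=-N^TZe_1$ ranges over $e_1^\perp$, so we may assume $Ge_1=0$. Now restrict to $Z=0\oplus Z'$ and use induction on $r$. □

Let $A'=\mathrm{Form}(B,D)$. For $Z\in\mathcal S^r$, define
$$Q_Z:=\begin{bmatrix}-Z&I\\I&0\end{bmatrix},\qquad R_1:=\begin{bmatrix}B-I\\D-Z\end{bmatrix},\qquad R_2:=\begin{bmatrix}0\\I\end{bmatrix},\qquad G:=(B-I)^TD+D^T(B-I).$$
Direct multiplication gives
$$A'-Q_Z^{-1}=R_1R_2^T,\qquad R_2^TQ_ZR_2=0,\qquad R_1^TQ_ZR_1=\Lambda(Z)+G,\qquad Q_ZR_1=\begin{bmatrix}D-ZB\\B-I\end{bmatrix}.\tag{1}$$

**Proof of Theorem 1.** Statements 1 and 2 are equivalent by Lemma 1 and Lemma 10 (see Appendix). They imply statement 3 by Lemma 2.

Suppose that statement 3 holds and $w(A)\ge r:=k+1$. Choose a compression $A'=P^TAP=\mathrm{Form}(B,D)$ of order $2r$. Put $Z=tZ_0$, with $Z_0$ from Lemma 6(ii), and let $t\to\infty$. Apply statement 3 to $APQ_ZP^TA^T$, and then use Lemma 3. We obtain a splitting $(X_0,Y_0)$ of $Q_Z$ such that $\|Y_0\|=O(t)$ and
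$$X_0A'Y_0=(X_0R_1)(Y_0R_2)^T$$
has rank less than $r$.

Since $R_2^TQ_ZR_2=0$, the argument of Lemma 4 shows that $Y_0R_2$ has rank $r$. Hence $X_0R_1x=0$ for some unit vector $x$. Put $\xi=R_1x$, so that $Y_0\xi=Q_Z\xi$. By (1),
$$\|(D-tZ_0B)x\|^2\le\|Y_0\xi\|^2\le\|Y_0\|\,\xi^TY_0\xi=\|Y_0\|\,x^T(t\Lambda(Z_0)+G)x\le\|Y_0\|\,\|G\| .$$
As $Z_0B$ is nonsingular, the left side is at least a positive multiple of $t^2$ for large $t$. The right side is $O(t)$. This is a contradiction. □

To remove the norm bound, we must control the term $G$ as well.

**Lemma 7.** *If $\Lambda(Z)+G$ is semidefinite for some $Z$, then $A'=\mathrm{Form}(B,D)$ is tight.*

**Proof.** Replace $Z$ by $Z\pm tZ_0$, choosing the sign that preserves semidefiniteness. For large $t$, the matrix $D-Z$ is nonsingular, so $R_1R_2^T$ has rank $r$. By (1), $Q_Z$ is an obstruction for $A'$ if $\Lambda(Z)+G\preceq0$. It is an obstruction for $A'^T$ if $\Lambda(Z)+G\succeq0$. Finally, every square matrix is congruent to its transpose [5]. □

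For $r=1$, the hypothesis is automatic. Lemmas 4, 5 and 7 thus already give a short proof of the implication established in [1]. For larger $r$, we use the following form of the classification of real bilinear forms.

**Theorem 4** (see [9]). *Every nonsingular real matrix is congruent to a direct sum of blocks of the following types:*

(I) $\mathrm{Form}(B,0)$;

(II) *a matrix whose cosquare is similar to $J_m(-1)$ with $m$ even, or to $J_m(\mu)\oplus J_m(\bar\mu)$ with $\mu$ nonreal and $|\mu|=1$;*

(III) $\pm\Delta_m$ *with $m$ odd.*

The blocks in (III) represent the two congruence classes with cosquare similar to $J_m(1)$. A block of type (II) with $m=1$ has a definite symmetric part, so it is congruent to $cI+J$ with $c\ne0$. The eigenvalues of its cosquare have real part $(c^2-1)/(c^2+1)$ and therefore determine $|c|$.

Let $A$ be a block of type (II) or (III), and let $p$ be the real minimal polynomial of an eigenvalue of $C_A$. Then $p(C_A)^TA=\pm AC_A^{-\deg p}p(C_A)$. Consequently,
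$$\operatorname{ran}p(C_A)^j\ \text{ is isotropic whenever }2j\ge m.\tag{2}$$

**Lemma 8.** *The following matrices are tight:*

(i) *blocks of type* (I), *and $(cI+J)\oplus(-cI+J)$;*

(ii) *blocks of type* (II) *with $m$ even;*

(iii) *$\pm(\Delta_{2a+1}\oplus-\Delta_{2b+1})$, where $a\ge b\ge0$;*

(iv) *$\mathrm{Form}(B,D)$, if $B$ has only real eigenvalues.*

**Proof.** For type (I), we have $G=0$, and Lemma 7 applies. The second matrix in (i) has the complementary isotropic planes $\{(x_1,x_2,\pm x_1,\mp x_2)\}$. Hence it is congruent to a block of type (I).

We prove (ii). By (2) and Lemma 5, we may assume $A=\mathrm{Form}(B,D)$, where the eigenvalues $\mu,\bar\mu$ of $B$ have one-dimensional eigenspaces. We allow $\mu=-1$. Let $Bx=\mu x$ and $B^Ty=\bar\mu y$ with $x,y\ne0$, and put $\delta=x^*Dx$. The kernel of
$$A-\mu A^T=\begin{bmatrix}0&B-\mu I\\I-\mu B^T&D-\mu D^T\end{bmatrix}$$
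is one-dimensional and contains $(y,0)$. So it contains no vector $(y',x)$. It follows that $(D-\mu D^T)x$ is outside $\operatorname{ran}(I-\mu B^T)=x^\perp$, that is, $\delta-\mu\bar\delta\ne0$. Hence
$$x^*Gx=(\bar\mu-1)(\delta-\mu\bar\delta)\ne0 .$$
The same real number is obtained for $\bar x$. Apply Lemma 6(i) to $G$ or $-G$, and then Lemma 7.

We prove (iii). Up to sign, the matrix is $\Theta(I+N)$, where
$$\Theta=\Theta_{2a+1}\oplus-\Theta_{2b+1},\qquad N=J_{2a+1}(0)\oplus J_{2b+1}(0).$$
Put $v=e_{a+b+1}\oplus e_{2b+1}$. The two summands contribute to $(N^iv)^T\Theta N^jv$ only when $i+j=2b$. Their contributions are then $(-1)^{b-i}$ and $-(-1)^{b-i}$. Thus the vectors $N^iv$ span an isotropic subspace of dimension $a+b+1$. The cosquare acts on it as a single Jordan block at $1$. Lemmas 5, 6(iii) and 7 now apply.

We prove (iv). The eigenvalues of the cosquare are those of $B$ and their reciprocals. So all type (II) blocks in Theorem 4 have $m$ even. For $\omega$ near $1$ with $A_\omega$ nonsingular, the whole matrix and its blocks of types (I) and (II) have signature zero. A block $\pm\Delta_m$ contributes $\pm1$. Hence the type (III) blocks can be paired as in (iii). □

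**Proof of Theorem 2.** By Lemmas 1 and 2, it suffices to show that $w(A)>k$ implies $d(A)>k$.

First assume the condition on $C_A$. We show that $A$ has a tight compression of order $2w(A)$ when $w(A)>0$. Use Theorem 4 to write $A$, up to congruence, as $A_1\oplus A_2$. Put into $A_1$ all blocks of type (I), all blocks of type (II) with $m$ even, and as many pairs $(cI+J)\oplus(-cI+J)$ as possible. Then $A_1$ is tight, of order $2r_1$, say. The matrix $A_2$ consists of blocks $\pm\Delta_m$ and blocks $c_jI+J$ with $c_i+c_j\ne0$ for all $i,j$.

The minimum of $\nu(A_2,\omega)$ is attained on an open arc, and $\nu(A_1,\omega)=r_1$ for all but finitely many $\omega$. Lemma 10 therefore gives $w(A)=r_1+w(A_2)$.

An eigenvector $x$ of $C_{A_2}$ with a nonreal eigenvalue is supported on blocks with one common value of $c_j$. Thus $x^*(A_2+A_2^T)x=2c_j\|x\|^2\ne0$, and $x$ does not lie in the complexification of any isotropic subspace. By Lemmas 5 and 8(iv), $A_2$ has a tight compression $A_3$ of order $2w(A_2)$, taken to be empty if $w(A_2)=0$. Then $A_1\oplus A_3$ is the required compression, and Lemma 4 gives $d(A)\ge w(A)$.

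Now let $k\le2$, with no condition on $C_A$. Choose a compression $A'=\mathrm{Form}(B,D)$ of order $2r$, where $r=k+1\le3$. If $C_{A'}$ had a Jordan block of order at least three at a nonreal eigenvalue, then $r=3$ and $C_{A'}$ would have no real eigenvalue. This is impossible, since $B$ is then real of order three. Hence the first part applies to $A'$, and Lemma 4 gives $d(A)\ge r$. □

We turn to Theorem 3. Fix $r=k+1\ge4$, put $F=I+J$, and define the matrix of order $2r$
$$A:=\begin{bmatrix}0&0&F&0\\0&F&I&0\\F&I&0&0\\0&0&0&-F\end{bmatrix}\oplus\underbrace{J\oplus\cdots\oplus J}_{r-4}.\tag{3}$$
The vectors $(x,y,0,y)$, together with one line in each copy of $J$, span an isotropic subspace of dimension $r$. Thus $w(A)=r$. Let $S$ and $K$ be the symmetric and skew-symmetric parts of $A$, and put $M:=S+iK$. Note that $K$ is nonsingular. With $u=(1,i)^T$, put
$$e:=(u,0,0,0,\dots),\qquad f:=(0,0,0,u,0,\dots).$$

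**Lemma 9.** *The matrix in (3) has the following properties.*

(i) *$M$ has $r-1$ positive and $r-1$ negative eigenvalues. Its kernel is $\operatorname{span}(e,f)$, which is the eigenspace of $C_A$ for $i$. A vector $x\in\ker M$ satisfies $x^*Kx=0$ only if it is a multiple of $e$.*

(ii) *Let $\mathcal W$ be a real subspace of dimension $r$ on which the form $A$ is symmetric and semidefinite. Then $e\in\mathcal W_{\mathbb C}$. If the form is positive semidefinite there, then $\mathcal W$ is isotropic.*

**Proof.** We have $iJu=-u$ and $iJ\bar u=\bar u$. Hence the part of $M$ of order eight is unitarily similar to
$$\begin{bmatrix}0&0&0&0\\0&0&1&0\\0&1&0&0\\0&0&0&0\end{bmatrix}\oplus\begin{bmatrix}0&0&2&0\\0&2&1&0\\2&1&0&0\\0&0&0&-2\end{bmatrix}.$$
This gives the inertia and the kernel. The equation $Mx=0$ is the same as $Ax=iA^Tx$. Also, $x=\alpha e+\beta f$ has $x^*Kx=-2i|\beta|^2$. This proves (i).

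In (ii), $M$ is semidefinite on $\mathcal W_{\mathbb C}$. By its inertia, $\mathcal W_{\mathbb C}$ must meet $\ker M$ nontrivially. Since $K$ vanishes on $\mathcal W_{\mathbb C}$, we get $e\in\mathcal W_{\mathbb C}$. So $\mathcal W$ contains the first coordinate plane $\mathcal E$, and $K$-orthogonality to $\mathcal E$ forces the third block of each vector in $\mathcal W$ to vanish. We may therefore regard $\mathcal W/\mathcal E$ as a subspace of dimension $r-2$ for the form $F\oplus-F\oplus J\oplus\cdots\oplus J$.

Suppose $S\succeq0$ on it. Its projection to the first four coordinates has dimension at most two. Hence it meets the remaining $\mathbb R^{2r-8}$ in a maximal $K$-isotropic subspace. By $K$-orthogonality, it is the direct sum of this intersection and a plane in $\mathbb R^4$. The plane is the graph of a contraction $Z$ with $Z^TJZ=J$. Thus $\det Z=1$, so $Z$ is orthogonal and $S$ vanishes on the plane. □

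**Proof of Theorem 3.** By Lemma 1 and Theorem 1, it suffices to prove $d(A)<r$. Suppose that every splitting of some $Q$ has $\operatorname{rank}(XAY)\ge r$. The splitting $(Q_-,Q_+)$ shows that $Q$ has $r$ positive and $r$ negative eigenvalues. Put $H=Q^{-1}$ and $T=QA$.

Let $U,V$ be $2r\times r$ matrices with $V^THV\succ0$, $U^THU\prec0$ and $U^THV=0$. Then
$$X=-U(U^THU)^{-1}U^T,\qquad Y=V(V^THV)^{-1}V^T$$
is a splitting of $Q$. Hence $U^TAV$ is nonsingular. It follows that
$$H\text{ is not positive definite on }\operatorname{span}(v,Tv)\text{ for any real }v\ne0.\tag{4}$$
Indeed, otherwise we could choose $V$ with $v,Tv\in\operatorname{ran}V$, and then $U^TAv=U^THTv=0$.

*Step 1: some subspace $\mathcal W$ of dimension $r$ is isotropic for both $A$ and $H$.*

Choose $P_0$ with $P_0^THP_0=I_r\oplus-I_r$, and put
$$V_Z=P_0\begin{bmatrix}I\\Z\end{bmatrix},\qquad U_Z=P_0\begin{bmatrix}Z^T\\I\end{bmatrix},\qquad\sigma(Z)=U_Z^TAV_Z .$$
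The matrix $\sigma=\sigma(Z)$ is nonsingular for $\|Z\|<1$. For $0<\rho<1$, Brouwer's theorem gives a fixed point of $Z\mapsto\rho\,\sigma(\sigma^T\sigma)^{-1/2}$ in the ball $\|Z\|\le\rho$. At this point, $Z/\rho$ is orthogonal and $Z^T\sigma(Z)$ is symmetric positive definite.

Let $\rho\to1$ along a convergent subsequence. We obtain an orthogonal $Z$ for which $V_Z^TAV_Z=Z^T\sigma(Z)$ is symmetric positive semidefinite and $V_Z^THV_Z=0$. By Lemma 9(ii), $\mathcal W=\operatorname{ran}V_Z$ is as required.

*Step 2: there is a nonzero $P=[p_{ij}]\succeq0$ of order two such that*
$$\Phi_P:=p_{11}H+p_{12}(A+A^T)+p_{22}A^TQA\preceq0 .$$

Put $T'=QA^T$. Since $A\mathcal W=A^T\mathcal W=H\mathcal W=\mathcal W^\perp$, the subspace $\mathcal W$ is invariant under $T$ and $T'$. Moreover,
$$\Phi_P=H\big(p_{11}I+p_{12}(T+T')+p_{22}T'T\big).$$
So $\Phi_P$ vanishes on $\mathcal W\times\mathcal W$ and induces a linear map $\Psi_P:\mathbb R^{2r}/\mathcal W\to\mathcal W^*$.

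The Gram matrix $\Gamma(v)=[v,Tv]^TH[v,Tv]$ is affine on each coset $v+\mathcal W$. By (4), it is never positive definite. Also $\operatorname{tr}(P\Gamma(v))=v^T\Phi_Pv$. Separation from the positive definite cone gives, for each $v$, a nonzero $P\succeq0$ with
$$\Psi_Pv=0\quad\text{and}\quad v^T\Phi_Pv\le0.\tag{5}$$
We must show that one $P$ serves for all $v$. The argument is of the kind used for locally linearly dependent operators [3].

The space $\mathcal L=\{\Psi_P:P\in\mathcal S^2\}$ contains the nonsingular map induced by $H$. We claim that $\dim\mathcal L\ge2$. Otherwise $T+T'$ and $T'T$ are scalar on $\mathcal W$, so $C_A=T'^{-1}T$ satisfies a real quadratic equation there. Since $e\in\mathcal W_{\mathbb C}$, we get $C_A^2=-I$ on $\mathcal W$. Then $\mathcal W_{\mathbb C}$ is contained in the four-dimensional space $\ker M+\overline{\ker M}$, and so equals it. This contradicts $f^*Kf\ne0$.

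The singular members of $\mathcal L$ form a projective set of dimension at most one. Hence the kernels of the members of rank at least two fill a semialgebraic set of dimension at most $1+(r-2)<r$. This set is nowhere dense.

The members of rank one span a space of dimension at most two, because a sum of three maps of rank one is singular when $r\ge4$. Suppose they have infinitely many different kernels. Then they span a plane $\mathcal L_1$ of maps with a common one-dimensional range. In this case $\dim\mathcal L=3$, and $P\mapsto\Psi_P$ is injective. The preimage of $\mathcal L_1$ contains an indefinite matrix. Therefore, for a nonempty open set of $v$, the only members of $\mathcal L_1$ that annihilate $v$ are the multiples of a $\Psi_P$ with $P$ indefinite. Choosing such a $v$ outside the nowhere dense set above contradicts (5).

Thus the members of rank one have only finitely many kernels. For a dense set of $v$, (5) now forces $\Psi_P=0$. As $\dim\mathcal L\ge2$, this determines $P$ up to a positive factor. Continuity gives $\Phi_P\preceq0$.

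*Step 3: no such $P$ exists.*

Since $H$ is indefinite, $p_{22}\ne0$. We normalize $p_{22}=1$.

Suppose $P$ has rank one. Then $\Phi_P=R^TQR$, where $R=A+p_{12}H$. From $R^TQR\preceq0$ we get $\operatorname{rank}R\le r$. By (4), $H\preceq0$ on $\ker R$, so $\operatorname{rank}R=r$. The space $\ker R^T$ is the $H$-orthogonal complement of the maximal $H$-nonpositive subspace $Q\operatorname{ran}R$. Hence $H\succeq0$ on $\ker R^T$.

On both kernels the form $A$ equals $-p_{12}H$, so it is symmetric and semidefinite. Lemma 9(ii) gives $Re=R^Te=0$. Thus $Ke=0$, a contradiction.

Suppose $P\succ0$. Put $\tau=(1+i)/2$, so that $M=\tau A+\bar\tau A^T$. As $p_{12}^2<p_{11}$, the equation $|p_{12}+t\tau|^2=p_{11}$ has two distinct nonzero real roots. Let $t$ be either root, and put $\lambda=-(p_{12}+t\bar\tau)$ and $R=A-\lambda H$. Then
$$R^*QR=\Phi_P+tM\preceq tM.\tag{6}$$
The eigenvectors of $tM$ with nonpositive eigenvalues span a space of dimension $r+1$. Its image under $R$ is $Q$-nonpositive, so it contains some $x\ne0$ with $Rx=0$. By (6), $t\,x^*Mx\ge0$. Hence $x\in\ker M$, and
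$$0=x^*\Phi_Px=\big(|\lambda+p_{12}|^2+p_{11}-p_{12}^2\big)\,x^*Hx .$$
Thus $x^*Ax=\lambda\,x^*Hx=0$, and so $x^*Kx=0$. By Lemma 9(i), $x$ is a multiple of $e$. We have shown that $Ae=\lambda He$ for two different values of $\lambda$, which is impossible. □

Theorem 2 takes a simple form for normal matrices, since then $C_A$ is orthogonal and $A_\omega$ has eigenvalues $2\operatorname{Re}(\omega\lambda_j(A))$.

**Corollary 1.** *If $A$ is nonsingular and normal, then $d(A)$ is the least number of eigenvalues of $A$, counted with multiplicity, in a closed half-plane whose boundary passes through the origin.*

For example, $A=(I_2+\varepsilon J)\oplus-I_2$ has $d(A)=2$ for $\varepsilon=0$ and $d(A)=1$ for $\varepsilon\ne0$. So $A+A^T$ decides whether $d(A)=0$, but it does not determine $d(A)$.

For every nonsingular $A$ we have proved $\min\{w(A),3\}\le d(A)\le w(A)$. We have not found a general formula for $d(A)$ when $w(A)\ge4$ and $C_A$ has one of the Jordan blocks excluded in Theorem 2.

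## Appendix

Here we prove the inertia formula used in Theorems 1 and 2. The reduction follows the plan of the complex proof in [11]. The final Riccati argument is due to Choi, Giesinger, Holbrook and Kribs [4] and Woerdeman [15].

**Lemma 10.** *For every nonsingular real $A$, $w(A)=\min_{|\omega|=1}\nu(A,\omega)$.*

**Proof.** Denote the minimum by $\iota(A)$. Each $A_\omega$ vanishes on the complexification of an isotropic subspace, so $w(A)\le\iota(A)$. We prove the reverse inequality by induction on $n$.

Suppose there is a $C_A$-invariant isotropic subspace $\mathcal E$ of dimension $s>0$. Then $A\mathcal E=A^T\mathcal E$, and $A$ is congruent to
$$\begin{bmatrix}0&0&*\\0&A_0&*\\ *&*&*\end{bmatrix},$$
where the corner blocks have order $s$ and $A_0$ is nonsingular. Clearly $w(A)\ge s+w(A_0)$. Whenever $A_\omega$ is nonsingular, $\nu(A,\omega)=s+\nu(A_0,\omega)$. Since $\iota(A_0)$ is attained on an open arc, $\iota(A)\le s+\iota(A_0)$. Induction finishes this case.

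If there is no such subspace, Theorem 4 and (2) allow us to assume
$$A=I_a\oplus-I_b\oplus\bigoplus_j(c_jI+J),\qquad c_j\ne0 .$$
Put $k=\iota(A)$. We first find a subspace $\mathcal W_+$ of dimension $k$ on which $A$ is symmetric and positive semidefinite.

Let $\alpha_1\ge\dots\ge\alpha_p$ be the positive $c_j$, and let $\beta_1\le\beta_2\le\cdots$ be the moduli of the negative ones. For $t>0$ different from all $|c_j|$, the matrix $(1+it)A+(1-it)A^T$ is nonsingular and has at least $k$ positive eigenvalues. Counting them gives
$$\#\{j:\alpha_j>t\}+\#\{j:\beta_j<t\}\ge s:=k-a-p.\tag{7}$$

If $s\le0$, use the first $a$ coordinates and one line in each block with $c_j>0$. If $s>0$, then (7) for small and large $t$ shows that both lists have at least $s$ terms. Moreover, $\alpha_j\ge\beta_{s+1-j}$ for $j\le s$, since otherwise a value of $t$ between them violates (7). In $(\alpha_jI+J)\oplus(-\beta_{s+1-j}I+J)$, the plane $\{(x_1,x_2,x_1,-x_2)\}$ carries the form $(\alpha_j-\beta_{s+1-j})I$. These $s$ planes, the first $a$ coordinates and one line in each of the other $p-s$ positive blocks span $\mathcal W_+$.

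The same argument for $-A$ gives a subspace $\mathcal W_-$ of dimension $k$ on which $A$ is symmetric and negative semidefinite. The intersection $\mathcal W_+\cap\mathcal W_-$ is orthogonal, on both sides, to $\mathcal W_++\mathcal W_-$. After factoring it out, it suffices to find an isotropic subspace of half the dimension for
$$\begin{bmatrix}P_1&F_1\\F_2&-P_2\end{bmatrix},\qquad P_1\succeq0,\quad P_2\succeq0,$$
where all blocks have the same order.

The existence of such a subspace is a closed condition. So we may assume that $P_1,P_2\succ0$ and that $F_1-F_2^T$ is nonsingular. A change of basis then gives $F_1-F_2^T=I$. With $F=F_2+\tfrac12I$, the graph of a symmetric matrix $Z$ is isotropic exactly when
$$P_1+F^TZ+ZF-ZP_2Z=0 .$$
For $P_1,P_2\succ0$, this algebraic Riccati equation has a real symmetric solution [10]. □
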